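# Solvability without Coalescence in Infinite Horizon Optimization with Independent Cost Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lortz, Dolinskaya, Ghate and Smith showed that coalescence, well-posedness and solvability coincide for deterministic discounted problems whose potentially optimal states can be made uniquely optimal, can reach one another, and are known. We remove all three hypotheses when the costs of the decisions vary independently between known, eventually periodic bounds. A weaker condition then replaces coalescence, and one algorithm solves every well-posed problem, stopping at its minimal forecast horizon. No such algorithm exists if the bounds are merely computable or if costs may be linked in pairs. For general classes with nonnegative costs and a known, vanishing bound on the truncation error, we remove the last two hypotheses.

## 1 Introduction

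A planner who faces an unending, nonstationary future must act after seeing only part of it. The problem is *well-posed* if finitely many periods of data single out a first decision that remains optimal whatever comes later. The number of periods needed is a *forecast horizon*. To benefit from such a horizon, the planner must also be able to tell when it has been reached.

Lortz, Dolinskaya, Ghate and Smith [13, Theorem 4.1] settled both matters under three hypotheses on the states that might turn out to be optimal. Each must be the only optimal state for some continuation of the data. Any two that are far enough apart in time must be connected. Finally, the planner must know these states. A problem is then well-posed exactly when it is *coalescent*, meaning that optimal paths from one first decision meet all other optimal paths, and their algorithm solves every such problem.

The first hypothesis requires that the future be able to break every tie. It can fail when the planner knows something about the future, even something as simple as a floor and a ceiling for each cost. A first decision may then be optimal for every continuation although a rival optimal path never meets it. On such a problem the algorithm of [13] runs forever.

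We solve these problems when the costs vary independently between eventually periodic bounds. The costs themselves may be arbitrary within the bounds, and the discount factor may be any number in $(0,1)$. Our main result, Theorem 4.4, restores the three-way equivalence with none of the three hypotheses. Its algorithm computes the exact worst-case loss of each first decision over all infinite continuations, and therefore stops as early as any correct algorithm can. Theorem 4.6 shows that neither independence nor periodicity can simply be dropped.

### 1.1 Related Work

Bean and Smith [2, 3] established the existence and discovery of horizons under uniqueness assumptions. The aim of solving every well-posed problem comes from Cheevaprawatdomrong et al. [5], who achieved it under monotonicity. The closest work is [13], from which we take the model, the idea of coalescence, and the compactness argument behind Lemma 3.1.

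The stopping rules of Bès and Lasserre [4], Hopp [9], and Bean, Hopp and Duenyas [1] replace the unknown future by outer bounds on terminal values. Our elementary Algorithm 4.1 is of this kind. Exact horizon tests are known for models with special structure, including lot sizing [6] and energy storage [14].

Finite networks with interval costs are well studied [7, 11, 12]. The scenario that makes one path cheap and all other arcs expensive is a standard device there [11]. Fortin et al. [7] compute maximal floats, the finite analogue of our worst-case loss, in polynomial time. Theorem 3.3 carries this line of reasoning to infinite networks. The difficulty particular to our setting is that truncation only approximates the loss, whereas we must decide whether it is exactly zero. Lemmas 4.2 and 4.3 resolve it. We know of no earlier exact test for this infinite horizon problem.

Our impossibility proof uses probabilistic automata [8], as does a recent undecidability result for non-rectangular robust Markov decision processes [17]. Its linked arcs are in the spirit of Itai's equal-flow constraints [10].

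### 1.2 Paper Outline

Section 2 gives the model, the assumptions and an example. Section 3 characterizes well-posedness. Section 4 presents the algorithms, the main theorem and its limits. Section 5 treats two applications, and Section 6 concludes.

## 2 Notation and Problem Statement

We write the model of [13] as a network. Fix a discount factor $\alpha\in(0,1)$ and put $\beta=1/\alpha$. A *class* $\Phi$ is a set of forecasts $\phi=(\phi_1,\phi_2,\dots)$. We write $\phi^n$ for the first $n$ terms of $\phi$, and $\Phi(\phi^n)$ for the forecasts in $\Phi$ that share them.

The system starts in state $s_1$. The data $\phi^n$ determine a finite set of decisions, or *arcs*, for period $n$. An arc $e:s\to t$ leads from $s\in S_n$ to $t\in S_{n+1}$ and has a cost $c(e)\ge0$. The sets $S_n$ are finite, and every state has an outgoing arc. Costs that are bounded below can be made nonnegative by adding a constant.

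A path $x=(x_1,x_2,\dots)$ is a sequence of consecutive arcs, and $x(n)$ is its state at the start of period $n$. The problem is to minimize
$$V(\phi,x)=\sum_{n\ge1}\alpha^{n-1}c(x_n).$$
Let $V^*(\phi)$ be the minimum. An *$a$-path* is a path with first decision $a$, and $V_a(\phi)$ is the minimum over $a$-paths. These minima are attained because $V(\phi,\cdot)$ is lower semicontinuous on a compact set.

Fix $\phi$, a first decision $a$, and $n\ge2$. With all costs discounted to period 1, define:

- $F_n(s)$, the least cost of reaching $s\in S_n$. The state $s$ is *feasible* if $F_n(s)<\infty$, and a finite path attaining $F_n(s)$ is *efficient*.
- $A_n(s)$, the least cost of reaching $s$ by an $a$-path, or $\infty$ if there is none.
- $J_n(s;\theta)$, the least cost of continuing forever from $s$ under $\theta\in\Phi(\phi^{n-1})$.

Thus
$$V^*(\theta)=\min_s[F_n(s)+J_n(s;\theta)],\qquad V_a(\theta)=\min_s[A_n(s)+J_n(s;\theta)].\tag{1}$$
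We write $m_n=\min_sF_n(s)$.

### 2.1 Key Assumptions

A state in $S_n$ is *potentially optimal* if it lies on an optimal path for some $\theta\in\Phi(\phi^{n-1})$. We label Assumptions 2.4, 2.5 and 4.1 of [13] as follows.

- **(U)** Every potentially optimal state in $S_n$ is the only optimal state in period $n$ for some $\theta\in\Phi(\phi^{n-1})$.
- **(R)** For some fixed $L$, any two potentially optimal states that are $L$ periods apart are connected.
- **(K)** The potentially optimal states are known.

We use none of these unless we say so. Our standing assumption is that the truncation error vanishes.

**Assumption 2.1.** *For each $\phi$ there are bounds $\varepsilon_n\to0$, with $\varepsilon_n$ determined by $\phi^{n-1}$, such that $V^*(\theta)\le m_n+\varepsilon_n$ for all $\theta\in\Phi(\phi^{n-1})$.*

This takes the place of the joint continuity of $V$ used in the proof of [13, Lemma 3.2]. If every state has an outgoing arc of cost at most $B$, it holds with $\varepsilon_n=\alpha^{n-1}B/(1-\alpha)$.

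The main theorem concerns the following classes.

**Assumption 2.2 (independent ranges).** *The network is fixed. Each arc $e$ of each period has a set $C(e)\subseteq[0,\infty]$ of possible costs, with least element $l(e)$ and greatest element $u(e)$, and $\Phi$ is the product of these sets. Cost $\infty$ means that the arc is unavailable. For some $B<\infty$, we have $l(e)\le B$ for all $e$, and every state has an outgoing arc with $u(e)\le B$.*

A range may be an interval, a finite set or a single value. Assumption 2.2 implies Assumption 2.1.

**Assumption 2.3 (periodic bounds).** *The network and the bounds $l,u$ are known and eventually periodic in time.*

### 2.2 An Equipment Replacement Example

Let $\alpha=1/2$. A machine is leased for one or two periods. The state is $0$ when a new lease is due and $1$ when one period remains, and the arc $1\to0$ is free. In period 1, a short lease $a$ costs 1 and a long lease $b$ costs 3. In later periods a short lease costs 6, and a long lease costs between 2 and 4.

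Long leases alone cost at most $4/(1-\alpha^2)=16/3<6$ from state $0$, so a short lease is never optimal after period 1. Decision $a$ therefore leads to renewals in even periods, and decision $b$ to renewals in odd periods. For every forecast $\theta$,
$$V_a(\theta)\le1+4\cdot\tfrac23=\tfrac{11}3=3+2\cdot\tfrac13\le V_b(\theta).$$
Hence $a$ is always optimal.

Now let $\phi$ price the long lease at 4 in even periods and at 2 in odd periods after the first. There are exactly two optimal paths, and they never meet. So the problem is well-posed but not coalescent, and the algorithm of [13] does not stop. Conditions (R) and (K) hold for $\phi$, but (U) fails.

## 3 Well-Posed Problems and Weak Coalescence

**Definition 3.1.** *A first decision $a$ is* **safe at** *$n\ge2$ if it is optimal for every $\theta\in\Phi(\phi^{n-1})$. If some decision is safe at $n$, then $\phi$ is* **well-posed** *and $n-1$ is a* **forecast horizon**.

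**Definition 3.2.** *Decision $a$* **joins** *a feasible state $s\in S_n$, $n\ge2$, if $A_n(s)=F_n(s)$. It* **covers** *$s$ if*
$$V_a(\theta)\le F_n(s)+J_n(s;\theta)\quad\text{for all }\theta\in\Phi(\phi^{n-1}).$$
*Problem $\phi$ is* **coalescent** *if some one decision joins a state on every optimal path. It is* **weakly coalescent** *if some one decision covers a state on every optimal path.*

A state on an optimal path is joined by $a$ exactly when an optimal $a$-path passes through it. So coalescence here is the notion of [13], with meetings counted from period 2 onward. By (1), a joined state is covered.

Let $U_n$ be the set of feasible states with $F_n(s)\le m_n+\varepsilon_n$.

**Lemma 3.1.** *Under Assumption 2.1:*

1. *For every $\theta\in\Phi(\phi^{n-1})$, every optimal path passes through $U_n$.*
2. *If $a$ joins a state on every optimal path for $\phi$, then it joins all of $U_n$ for all large $n$. The same holds with "covers" in place of "joins".*

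*Proof.* If $x$ is optimal for $\theta$, then $F_n(x(n))\le V^*(\theta)\le m_n+\varepsilon_n$. This proves part 1.

For part 2, we first show that both properties pass forward along efficient paths. Suppose an efficient path to $t\in S_j$ passes through $s\in S_n$. If $a$ joins $s$, replacing the initial segment by an efficient $a$-path shows that $a$ joins $t$. If $a$ covers $s$, then for $\theta\in\Phi(\phi^{j-1})$,
$$V_a(\theta)\le F_n(s)+J_n(s;\theta)\le F_j(t)+J_j(t;\theta),$$
so $a$ covers $t$.

Suppose now that states $t_k\in U_{n_k}$ lack the property in question, where $n_k\to\infty$. Take efficient paths to these states. A subsequence converges arc by arc to an infinite path $x$. Each initial segment of $x$ costs at most $m_{n_k}+\varepsilon_{n_k}\le V^*(\phi)+\varepsilon_{n_k}$ for all large $k$ in the subsequence. Hence $x$ is optimal, and some state on it has the property. For large $k$ in the subsequence, the efficient path to $t_k$ passes through that state. Then $t_k$ has the property, a contradiction. $\square$

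**Theorem 3.2.** *Under Assumption 2.1, a problem is well-posed if and only if it is weakly coalescent. If (U) holds, both properties are equivalent to coalescence.*

*Proof.* A decision that is safe at $n$ covers every feasible state of $S_n$, by (1). Conversely, weak coalescence and Lemma 3.1 give $a$ and $n$ such that $a$ covers $U_n$. The first minimum in (1) is attained in $U_n$, so $V_a(\theta)\le V^*(\theta)$ for all $\theta\in\Phi(\phi^{n-1})$.

Coalescence always implies weak coalescence. Assume (U), let $a$ be safe at $n$, and let $y$ be optimal for $\phi$. As in [13], choose $\theta\in\Phi(\phi^{n-1})$ for which $y(n)$ is the only optimal state. An optimal $a$-path for $\theta$ reaches $y(n)$ efficiently, so $a$ joins $y(n)$. $\square$

To use this theorem we need a test for covering. With independent ranges, all continuations can be accounted for by using just the two bounds.

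Fix $\phi$, $a$ and $n$. Consider the forecast that follows $\phi$ before period $n$ and gives every later arc its upper cost. Under that forecast, let $\bar V$ be the least cost of an infinite $a$-path. For $j\ge n$, let $\bar A_j(t)$ be the least cost of an $a$-path to $t\in S_j$. Then $\bar V<\infty$ and $\bar A_n=A_n$.

For a path $y=(y_n,y_{n+1},\dots)$ in the fixed network, put
$$L_j(y)=\sum_{i=n}^{j-1}\alpha^{i-1}l(y_i),\qquad L(y)=\lim_{j\to\infty}L_j(y).$$
Define
$$H_n(s)=\sup_{y:\,y(n)=s}\ \min\Big\{\bar V-L(y),\ \inf_{j\ge n}\big[\bar A_j(y(j))-L_j(y)\big]\Big\}.\tag{2}$$

**Theorem 3.3.** *Under Assumption 2.2, for every $s\in S_n$,*
$$\sup_{\theta\in\Phi(\phi^{n-1})}\big[V_a(\theta)-J_n(s;\theta)\big]=H_n(s).$$
*Consequently, $a$ covers a feasible state $s$ if and only if $H_n(s)\le F_n(s)$. The worst-case loss of $a$ is*
$$R_n(a):=\sup_{\theta\in\Phi(\phi^{n-1})}\big[V_a(\theta)-V^*(\theta)\big]=\max_{s\text{ feasible}}\big[H_n(s)-F_n(s)\big].\tag{3}$$

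*Proof.* Take any $\theta\in\Phi(\phi^{n-1})$, and let $y$ attain $J=J_n(s;\theta)$. We have $V_a(\theta)\le\bar V$ and $J\ge L(y)$. For each $j\ge n$, the part of $y$ from period $j$ onward costs at most $J-L_j(y)$. If $\bar A_j(y(j))$ is finite, appending that part to a path attaining it gives
$$V_a(\theta)\le\bar A_j(y(j))+J-L_j(y).$$
If it is infinite, the inequality is trivial. Hence $V_a(\theta)-J\le H_n(s)$.

Conversely, take any $y$ with $y(n)=s$. Let $\theta_y\in\Phi(\phi^{n-1})$ give lower costs to the arcs of $y$ and upper costs to all other arcs from period $n$ onward. Let $z$ be a cheapest $a$-path under $\theta_y$.

If $z(j)\ne y(j)$ for all $j\ge n$, then $z$ pays upper costs from period $n$ onward. Therefore $V_a(\theta_y)\ge\bar V$, while $J_n(s;\theta_y)\le L(y)$.

Otherwise, let $j\ge n$ be the first period with $z(j)=y(j)$, and let $T<\infty$ be the cost of $z$ from period $j$ onward. In periods $n,\dots,j-1$ the path $z$ pays upper costs, so $V_a(\theta_y)\ge\bar A_j(y(j))+T$. Following $y$ up to period $j$ and then $z$ gives $J_n(s;\theta_y)\le L_j(y)+T$.

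In both cases $V_a(\theta_y)-J_n(s;\theta_y)$ is at least the minimum in (2). This proves the identity. The two consequences follow from Definition 3.2 and (1). $\square$

The next result shows that every well-posed, non-coalescent problem has the shape seen in Section 2.2.

**Proposition 3.4.** *Under Assumption 2.2, let $a$ be safe at $n$, and let $y$ be an optimal path for $\phi$ on which $a$ joins no state. Then some optimal $a$-path $z$ shares no state with $y$ after $s_1$. Moreover, under $\phi$,*
$$c(y_j)=l(y_j)\quad\text{and}\quad c(z_j)=u(z_j)\qquad\text{for all }j\ge n.$$

*Proof.* Form $\theta_y$ from the part of $y$ that starts in period $n$. Since $a$ is safe, some $a$-path $z$ is optimal for $\theta_y$. With $c$ denoting costs under $\phi$,
$$V(\phi,z)-V(\phi,y)=V(\theta_y,z)-V(\theta_y,y)-\sum_{j\ge n:\ z_j\ne y_j}\alpha^{j-1}\big[(u(z_j)-c(z_j))+(c(y_j)-l(y_j))\big].$$
All terms are finite, because $V(\phi,y)$ and $V(\theta_y,z)$ are. The left side is nonnegative, and $V(\theta_y,z)\le V(\theta_y,y)$. So $z$ is optimal for $\phi$ and every summand vanishes. A state after $s_1$ common to $z$ and $y$ would be joined by $a$. Hence there is none, and the sum runs over all $j\ge n$. $\square$

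## 4 Solution Procedure

An algorithm reads a forecast one period at a time and may stop with a first decision. It is **valid** if, for every forecast in the class, any decision it returns is optimal. A valid algorithm **solves** $\phi$ if it stops on $\phi$.

If a valid algorithm stops after $N$ periods, it gives the same answer throughout $\Phi(\phi^N)$. Hence $N$ is a forecast horizon, and only well-posed problems can be solved.

As in [13], arithmetic and comparisons are exact. For rational $\alpha$ and rational data, our algorithms run on a Turing machine.

### 4.1 General Classes

**Algorithm 4.1.** *For $n=2,3,\dots$, compute $U_n$. If some first decision joins every state of $U_n$, return it.*

**Proposition 4.1.** *Under Assumption 2.1 with the $\varepsilon_n$ known, Algorithm 4.1 is valid and solves exactly the coalescent problems. If (U) holds, it solves every well-posed problem. Neither (R) nor (K) is needed.*

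*Proof.* Suppose $a$ joins $U_n$. By part 1 of Lemma 3.1 and (1), $a$ is safe at $n$ and $\phi$ is coalescent. By part 2 of that lemma, the algorithm stops on every coalescent problem. Theorem 3.2 gives the statement under (U). $\square$

### 4.2 Independent Ranges with Periodic Bounds

We now drop (U) as well. Under Assumption 2.3, record in the state the current position in the eventually periodic pattern. We may then suppose that all periods $n\ge2$ have the same finite state set $S$, the same arcs and the same bounds.

Let $v$ be the cost-to-go under upper costs, that is, the solution of
$$v(s)=\min_{e:s\to t}[u(e)+\alpha v(t)].$$
It satisfies $0\le v\le B/(1-\alpha)$. For $e:s\to t$, put
$$r(e)=u(e)+\alpha v(t)-v(s)\ge0,$$
and call $e$ *tight* if $r(e)=0$.

Let $\pi$ be the cyclicity of the graph of tight arcs. This is the least common multiple, over its strong components that contain a cycle, of the greatest common divisor of the cycle lengths in the component. We use the classical fact that the Boolean adjacency matrix $P$ of this graph satisfies $P^{k+\pi}=P^k$ for all $k\ge(|S|-1)^2+1$ [15].

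Fix $\phi$, $a$ and $n$ again. For every $j\ge n$,
$$\bar V=\min_s[\bar A_j(s)+\alpha^{j-1}v(s)].\tag{4}$$
For $k\ge0$, define
$$p_k(s)=\beta^{n+k-1}\big(\bar V-\bar A_{n+k}(s)\big),\qquad q_k(s)=\max\{0,p_k(s)\}.$$
The forward recursion for $\bar A$ gives $p_{k+1}(t)=\beta\max_{e:s\to t}[p_k(s)-u(e)]$. Since $u\ge0$, it follows that
$$q_{k+1}(t)=\beta\max\Big\{0,\ \max_{e:s\to t}[q_k(s)-u(e)]\Big\}.\tag{5}$$
Although this recursion multiplies by $\beta>1$, the orbit we need is finite.

**Lemma 4.2.** *Let $w_0=v-p_0$. Let $\delta$ be the least positive finite number among the $w_0(s)$ and the $r(e)$, or $1$ if there is none. Let $D\ge0$ be the least integer with $\beta^D\delta\ge B/(1-\alpha)$. Then $q_{k+\pi}=q_k$ for all $k\ge D+|S|^2$.*

*Proof.* Put $w_k=v-p_k$. By (4), $w_k\ge0$. The recursion for $p_k$ becomes
$$w_{k+1}(t)=\beta\min_{e:s\to t}[w_k(s)+r(e)].$$
Thus $w_k(t)$ is the minimum of
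$$\beta^kw_0(s)+\sum_{i=1}^k\beta^{k-i+1}r(e_i)\tag{6}$$
over all states $s$ and all walks $e_1,\dots,e_k$ from $s$ to $t$. Since $q_k(t)=\max\{0,v(t)-w_k(t)\}$, walks for which (6) is at least $B/(1-\alpha)$ can be ignored.

Let $k\ge D$. All terms of (6) are nonnegative, so we may restrict to walks with $w_0(s)=0$ whose first $k-D$ arcs are tight. Let $Z_i$ be the set of endpoints of tight walks of length $i$ that start where $w_0=0$. The restricted minimum of (6) is the minimum of $\sum_{i=1}^D\beta^{D-i+1}r(e'_i)$ over walks $e'_1,\dots,e'_D$ from $Z_{k-D}$ to $t$.

So $q_k$ depends on $k$ only through $Z_{k-D}$. Finally, $Z_{i+\pi}=Z_i$ for $i\ge|S|^2$, by the fact quoted above. $\square$

Iterate (5) until a vector first repeats, say $q_M=q_{M'}$ with $M'<M$. Consider the finite system
$$h_k(s)=\max\Big\{q_k(s),\ \min_{e:s\to t}[l(e)+\alpha h_{k+1}(t)]\Big\},\qquad s\in S,\quad0\le k<M,\tag{7}$$
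in which $h_M$ stands for $h_{M'}$. Its right side is an $\alpha$-contraction in the maximum norm, so it has exactly one solution.

That solution can be found in finitely many operations. Each choice of one active term per equation gives a nonsingular linear system, and we test the finitely many resulting vectors in (7). The same method computes $v$.

**Lemma 4.3.** $H_n(s)=\bar V-\alpha^{n-1}h_0(s)$ *for every $s\in S$.*

*Proof.* Since $l\ge0$, we have $L(y)=\sup_jL_j(y)$. Hence (2) gives
$$\bar V-H_n(s)=\inf_y\ \sup_{j\ge n}\Big[L_j(y)+\max\{0,\bar V-\bar A_j(y(j))\}\Big]=\alpha^{n-1}\inf_yG(y),$$
where $y$ ranges over paths with $y(n)=s$ and
$$G(y)=\sup_{k\ge0}\Big[\sum_{i=0}^{k-1}\alpha^il(y_{n+i})+\alpha^kq_k(y(n+k))\Big].$$
By (5), the sequence $q_k$ is periodic from $M'$ onward with period $M-M'$. Extend $h_k$ in the same way. It is then bounded and satisfies (7) for all $k\ge0$. We show that $\inf_yG(y)=h_0(s)$.

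Let $y$ always follow a minimizing arc in (7). Along $y$ we have both $h_k\ge l(y_{n+k})+\alpha h_{k+1}$ and $h_k\ge q_k$. So every term in $G(y)$ is at most $h_0(s)$.

Now let $y$ be arbitrary. At each step along $y$, either $h_k=q_k$ or $h_k\le l(y_{n+k})+\alpha h_{k+1}$. If $h_k=q_k$ first occurs at step $k$, then $h_0(s)$ is at most the $k$th term in $G(y)$. If it never occurs, boundedness gives $h_0(s)\le\sum_{i\ge0}\alpha^il(y_{n+i})\le G(y)$. $\square$

**Algorithm 4.2.** *Compute $v$ and set $n=2$.*

1. *Read $\phi_{n-1}$. Compute $F_n$, and compute $A_n$ for each available first decision $a$.*
2. *For each such $a$, compute $\bar V$ from (4) with $j=n$. Iterate (5) until a vector repeats, and solve (7). Set*
$$R_n(a)=\max_{s\text{ feasible}}\big[\bar V-\alpha^{n-1}h_0(s)-F_n(s)\big].$$
3. *If $R_n(a)=0$ for some $a$, return that decision. Otherwise increase $n$ by one and go to step 1.*

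**Theorem 4.4.** *Under Assumptions 2.2 and 2.3, and for every $\alpha\in(0,1)$, Algorithm 4.2 is valid and the following are equivalent:*

1. *$\phi$ is weakly coalescent;*
2. *$\phi$ is well-posed;*
3. *Algorithm 4.2 solves $\phi$.*

*When they hold, the number of periods read is the minimal forecast horizon, so no valid algorithm stops sooner.*

*For fixed rational $\alpha$ and rational data, each iteration takes time polynomial in $\pi$ and in the encoding length of the network, the bounds and the data read.*

*Proof.* Each iteration is finite by Lemma 4.2. By Lemma 4.3 and Theorem 3.3, step 2 computes the worst-case loss (3). That loss is zero exactly when $a$ is safe at $n$. This proves validity, the equivalence of statements 2 and 3, and minimality. Theorem 3.2 gives the equivalence of statements 1 and 2.

For the time bound, $v$ solves a linear system of polynomial encoding length, so its entries have polynomial encoding length. Since $\alpha$ is fixed, polynomially many contraction steps followed by continued-fraction rounding recover $v$ exactly. The number $\delta$ then has polynomial encoding length, so $D$ is polynomial. Lemma 4.2 gives $M\le D+|S|^2+\pi$. Thus (7) has encoding length polynomial in the input and $\pi$, and it is solved in the same way as the equation for $v$. $\square$

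The algorithm is also informative when the problem is not well-posed. At any $n$, a minimizer of $R_n(a)$ is a first decision with the least worst-case loss given the data read.

### 4.3 Limits of the Procedure

The dependence on $\pi$ cannot be removed unless $\mathrm P=\mathrm{NP}$.

**Proposition 4.5.** *Under Assumptions 2.2 and 2.3, and for every fixed $\alpha$, it is coNP-hard to decide whether a given decision is safe at $n=2$.*

*Proof.* It is coNP-hard to decide whether a nondeterministic finite automaton over one letter accepts every word [16]. Take the transition graph of such an automaton, and add states $w$, $g$ and $o$. Decision $a$ leads to the automaton's initial state, and decision $b$ leads to $w$.

Add an arc from each accepting state to $g$, an arc from each automaton state to $o$, and the arcs $w\to w$, $w\to g$, $g\to o$ and $o\to o$. Every arc costs 1, except that $g\to o$ has range $[0,1]$.

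Suppose the word of length $k$ is rejected. Then only $b$ can reach $g$ in period $k+3$. Giving $g\to o$ cost 0 in that period and cost 1 otherwise makes $b$ strictly better.

Suppose instead that every word is accepted. A $b$-path through $g$ is matched by an $a$-path through $g$ in the same period. The $b$-path that stays in $w$ is matched by going directly to $o$. So $a$ is safe. $\square$

We next show that both assumptions of Theorem 4.4 matter for solvability itself.

**Theorem 4.6.** *Fix a rational $\alpha\in(0,1)$. For each family below, no Turing machine, given a description of a class in the family, is valid and solves every well-posed problem with rational data.*

1. *Classes satisfying Assumption 2.2 whose bounds are given by a program.*
2. *Classes with a stationary network and stationary cost intervals, independent except that specified disjoint pairs of arcs have equal costs, or costs with a fixed sum, in each period.*

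*Proof.* A machine of this kind would stop on a constant rational forecast exactly when that forecast is well-posed. We show that this property is not recursively enumerable. All continuations used below are rational.

*Part 1.* Decisions $a$ and $b$ lead to two disjoint infinite paths. Arcs on the second path have range $[0,1]$. The period-$j$ arc on the first path has range $[0,1]$ if a given Turing machine halts within $j$ steps, and range $\{0\}$ otherwise. For the zero forecast, $b$ is never safe. Decision $a$ is safe at some $n$ exactly when the given machine never halts.

*Part 2.* Consider a probabilistic automaton with states $1,\dots,m$, initial state $1$, alphabet $\Sigma$ and a set of accepting states. On letter $\sigma$ it moves from $i$ to $f_0(i,\sigma)$ or $f_1(i,\sigma)$, each with probability $1/2$. The two successors may coincide. Let $\Pr(w)$ be the probability of accepting the word $w$.

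It is undecidable whether some word has $\Pr(w)>1/2$; see [8] for this form of Paz's theorem. Such a word can be found by search if it exists. Hence the automata with no such word are not recursively enumerable.

We build a network with costs in $[-1,1]$. Adding 1 to every cost makes them nonnegative. Decision $a$ leads to automaton state $1$, and decision $b$ leads to a new state $o$. Time then passes in rounds of $m+1$ periods. Let $\#$ be a new letter. The arcs are as follows.

- For each $i$ and each $\sigma\in\Sigma\cup\{\#\}$, a *chain* of $m$ arcs leaves $i$. For $\sigma\in\Sigma$ it ends at a new state $(i,\sigma)$. For $\sigma=\#$ it ends at a state *yes* if $i$ is accepting, and at a state *no* otherwise.
- Two *splitting arcs* lead from $(i,\sigma)$ to $f_0(i,\sigma)$ and $f_1(i,\sigma)$. They have opposite costs in $[-1,1]$.
- Two *test arcs* lead from *yes* and *no* to state $1$. Their costs are $t$ and $-t$ respectively, with $t\in[0,1]$.
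- For each $\sigma\in\Sigma\cup\{\#\}$, a cycle of $m+1$ arcs passes through $o$. For $i\le m$, its $i$th arc and the $i$th arc of the chain for $(i,\sigma)$ have equal costs in $[0,1]$. Its last arc has the independent range $[0,1]$.

All other arcs cost zero. The linked pairs are disjoint. For the zero forecast, $b$ is never safe, because a continuation can charge 1 on the last arc of every cycle in one late round and nothing elsewhere. We claim that $a$ is safe at some $n$ exactly when $\Pr(w)\le1/2$ for all $w$.

Suppose that $\Pr(w)\le1/2$ for all $w$. Take any forecast and any $b$-path $y$. The path $y$ chooses one letter per round. Form a random $a$-path that chooses the same letters and selects splitting arcs by fair coins. On the chains it pays no more than $y$ pays on the cycles. Its splitting arcs have expected cost zero. Each test has expected cost $t(2\Pr(w)-1)\le0$, where $w$ is the word read since the preceding $\#$ or the start. So some $a$-path costs no more than $y$, and $a$ is safe at 2.

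Suppose instead that $w=\sigma_1\cdots\sigma_k$ has $\Pr(w)>1/2$. Given $n$, choose $k+2$ consecutive rounds after period $n$, and prescribe for them the letters $\#,\sigma_1,\dots,\sigma_k,\#$. Let $T$ be their last period, and put $\eta=\alpha^{T-1}/(k+2)$. For $0\le j\le k$, let $\rho_j(i)$ be the probability of accepting $\sigma_{j+1}\cdots\sigma_k$ from $i$. Put $W_j(i)=\eta(2\rho_j(i)-1)$.

Define a continuation whose costs are zero apart from the following.

- In the chosen rounds, each equal-cost pair belonging to a letter other than the prescribed one costs 1.
- In the round for $\sigma_j$, the splitting arc from $(i,\sigma_j)$ to $i'$ has discounted cost $W_{j-1}(i)-W_j(i')$.
- The final test has $t=1/(k+2)$.

Since $W_{j-1}(i)$ is the average of $W_j$ over the two successors, the two splitting costs are opposite. Their discounted values are at most $\eta$ in absolute value and are paid before period $T$. So their undiscounted values lie in $[-1,1]$, and the continuation belongs to the class.

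A $b$-path that follows the prescribed letters costs zero. An $a$-path that follows them is in state $1$ after the first $\#$. Its splitting costs telescope to $W_0(1)-W_k(i)$, where $i$ is its state after reading $w$, and the final test adds $W_k(i)$. Its total is $W_0(1)>0$. Every other $a$-path costs at least $\alpha^{T-1}-(k+1)\eta=\eta>0$. Hence $a$ is not safe at $n$.

The zero forecast is therefore well-posed exactly when no word has $\Pr(w)>1/2$. $\square$

## 5 Applications

### 5.1 Equipment Replacement

Let the state be the remaining life of the current machine, in $\{0,\dots,K-1\}$. From state $0$, acquiring a machine for $x$ periods leads to state $x-1$. Its cost lies in $[l_x,u_x]$, independently across periods and lifetimes. We allow $u_x=\infty$ for a model that may be withdrawn, provided some $u_x$ is finite. The arcs $i\to i-1$ are free.

**Corollary 5.1.** *For fixed rational $\alpha$ and rational data, Algorithm 4.2 solves every well-posed problem in this class at its minimal forecast horizon, using polynomial time per period.*

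*Proof.* Every cycle passes through state $0$, and every simple cycle has length at most $K$. So the tight graph has only one strong component containing a cycle, and $\pi\le K$. Apply Theorem 4.4. $\square$

In the example of Section 2.2, take $n=2$ and decision $a$, and list the states in the order $0,1$. Then
$$v=(\tfrac{16}3,\tfrac83),\qquad\bar V=\tfrac{11}3,\qquad q_0=q_2=(\tfrac{16}3,0),\qquad q_1=(0,\tfrac83).$$
System (7) gives $h_0=(\frac{16}3,\frac43)$ and $h_1=(\frac83,\frac83)$. Hence $H_2=(1,3)=F_2$, and the algorithm returns $a$ after one period.

The saving can be arbitrarily large on coalescent problems too. Lower the price of the long lease in one distant even period $N$. The optimal path becomes unique, and Algorithm 4.2 still stops after one period. The algorithm of [13] cannot distinguish the new forecast from the old one until it has read $N$ periods.

### 5.2 Production Planning

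Consider single-item production planning with integer quantities, bounded demand and storage, and nonnegative period costs bounded by a known constant. Suppose current demand can always be produced. Assumption 2.1 then holds. By Proposition 4.1, Algorithm 4.1 solves every coalescent problem, without concavity and without identifying the potentially optimal inventories. Uncertain demand changes many arcs at once, so Theorem 4.4 does not apply directly to this class.

## 6 Conclusion

For independent cost ranges with eventually periodic bounds, every well-posed problem can be solved at its minimal forecast horizon, without the uniqueness, reachability or knowledge hypotheses of [13]. Weak coalescence characterizes these problems. It differs from coalescence only when one optimal path eventually stays at its cost floors while a disjoint one stays at its ceilings. No algorithm achieves the same for all computable bounds or for all costs linked in pairs. It remains open which structured forms of dependence, such as those created by uncertain demand, still admit an exact test.

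## References

[1] Bean, J.C., Hopp, W.J., and Duenyas, I. A Stopping Rule for Forecast Horizons in Nonhomogeneous Markov Decision Processes. *Operations Research* **40**, 1188-1199 (1992).

[2] Bean, J.C., and Smith, R.L. Conditions for the Existence of Planning Horizons. *Mathematics of Operations Research* **9**, 391-401 (1984).

[3] Bean, J.C., and Smith, R.L. Conditions for the Discovery of Solution Horizons. *Mathematical Programming* **59**, 215-229 (1993).

[4] Bès, C., and Lasserre, J.B. An On-Line Procedure in Discounted Infinite-Horizon Stochastic Optimal Control. *Journal of Optimization Theory and Applications* **50**, 61-67 (1986).

[5] Cheevaprawatdomrong, T., Schochetman, I.E., Smith, R.L., and Garcia, A. Solution and Forecast Horizons for Infinite-Horizon Nonhomogeneous Markov Decision Processes. *Mathematics of Operations Research* **32**, 51-72 (2007).

[6] Federgruen, A., and Tzur, M. Fast Solution and Detection of Minimal Forecast Horizons in Dynamic Programs with a Single Indicator of the Future: Applications to Dynamic Lot-Sizing Models. *Management Science* **41**, 874-893 (1995).

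[7] Fortin, J., Zieliński, P., Dubois, D., and Fargier, H. Criticality Analysis of Activity Networks under Interval Uncertainty. *Journal of Scheduling* **13**, 609-627 (2010).

[8] Gimbert, H., and Oualhadj, Y. Probabilistic Automata on Finite Words: Decidable and Undecidable Problems. *Proceedings of ICALP*, LNCS **6199**, 527-538 (2010).

[9] Hopp, W.J. Identifying Forecast Horizons in Nonhomogeneous Markov Decision Processes. *Operations Research* **37**, 339-343 (1989).

[10] Itai, A. Two-Commodity Flow. *Journal of the ACM* **25**, 596-611 (1978).

[11] Karaşan, O.E., Pınar, M.Ç., and Yaman, H. The Robust Shortest Path Problem with Interval Data. Technical report, Bilkent University (2001).

[12] Lindner, N., Maristany de las Casas, P., and Schiewe, P. Optimal Forks: Preprocessing Single-Source Shortest Path Instances with Interval Data. *Proceedings of ATMOS*, 7:1-7:15 (2021).

[13] Lortz, T.D., Dolinskaya, I.S., Ghate, A., and Smith, R.L. Solvability in Infinite Horizon Optimization. Manuscript of January 20, 2015.

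[14] Prat, E., Lusby, R.M., Morales, J.M., Pineda, S., and Pinson, P. How Long Is Long Enough? Finite-Horizon Approximation of Energy Storage Scheduling Problems. arXiv:2411.17463 (2024).

[15] Schwarz, Š. On the Semigroup of Binary Relations on a Finite Set. *Czechoslovak Mathematical Journal* **20**, 632-679 (1970).

[16] Stockmeyer, L.J., and Meyer, A.R. Word Problems Requiring Exponential Time. *Proceedings of STOC*, 1-9 (1973).

[17] The Complete Computational Complexity of Discounted Robust Markov Decision Processes. arXiv:2612.22698 (2026).
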